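# Tight switching bounds for modular Bayesian optimization: a transition at regret $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a black-box system built as a chain of modules, a module must be run again only when its own variables or earlier ones change. Lin, Miano and Dyer use this structure to obtain a movement regret bound of order $T^{2/3}$, up to logarithms. For the squared exponential kernel, we determine up to constant factors how often each module must be run to meet a given regret budget. Suppose that a module depends on $d$ of the $D$ variables, and let $L=\log T/\log\log T$. For regret $T^\beta$, the optimal number of runs is $\Theta(L^d)$ if $2/3<\beta<1$, and $\Theta(L^D)$ if $1/2<\beta<2/3$. Any improvement of the exponent $2/3$ therefore makes the first module pay for every downstream variable, although changing those variables never reruns it. One formula describes both regimes, the crossover between them, and the approach to $\sqrt T$. One algorithm attains it for all modules simultaneously.

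## 1 Introduction

Many systems tuned by Bayesian optimization (BO) are pipelines whose early stages are slow. Lin et al. [2021] model this by charging for a module whenever its output has to be recomputed. Their algorithm, LaMBO, holds early variables fixed for long stretches. For the squared exponential kernel, which they use in their experiments, their stated bounds give $\tilde O(T^{2/3})$ regret and $\tilde O(T^{2/3})$ runs of each costly module.

Later algorithms achieve both lower regret and fewer switches without using modularity [Calandriello et al., 2022]. This leaves the question of how much modularity itself can save. One might expect the number of runs of a module to depend only on the number of variables that affect it.

We show that this is true down to regret $T^{2/3}$ and false below it. Informally, regret $B$ requires accuracy $B/T$, and hence about $T^2/B^2$ exploratory samples. Each sample can then be suboptimal by at most $B^3/T^2$. If $B\gg T^{2/3}$, the learner can afford a product grid, which has few upstream settings. If $B\ll T^{2/3}$, it must stay in the valleys of the objective. These valleys can be tilted so that each upstream setting meets them in at most one point.

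**Summary of Contributions.** *(i)* Section 3 gives an algorithm based on positive cubature rules whose nodes use few upstream settings. *(ii)* Section 4 bounds its regret and its number of runs, and gives matching lower bounds for all randomized algorithms. *(iii)* As a consequence, we obtain the minimax movement regret, up to constants, when switching is expensive. All proofs are in Supp. A.

## 2 Background and Related Work

### 2.1 Bayesian Optimization

Let $\mathcal X=[-1,1]^D$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k_0(x,x')=\exp(-\|x-x'\|_2^2/w^2)$ on $\mathcal X$. In round $t$, the learner chooses $x^t\in\mathcal X$ and observes $f(x^t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The horizon $T$ is known. With $f^*=\min_{\mathcal X}f$, the cumulative regret is
$$R(T)=\sum_{t=1}^T\big(f(x^t)-f^*\big).$$
Constants $c,C>0$, and those implicit in $\asymp$, depend only on $D,w,\sigma$. We take $T$ sufficiently large throughout.

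### 2.2 Polynomial Meshes and Cubature

Let $\mathcal P_n$ denote the polynomials of total degree at most $n$. A finite set $Z\subset\mathcal X$ is an *$(n,\theta)$-mesh* for a compact set $\mathcal A\subset \mathcal X$ if
$$\max_{\mathcal A}|p|\le\theta(n+1)^D\max_Z|p|\qquad\text{for all }p\in\mathcal P_n .$$
Every nonempty compact $\mathcal A$ contains an $(n,1)$-mesh of at most $(n+1)^D$ points, called a *Fekete mesh*. To obtain it, maximize the absolute interpolation determinant for $\mathcal P_n|_{\mathcal A}$. Cramer's rule then bounds every Lagrange polynomial by one on $\mathcal A$.

We also use Richter's theorem [Schmüdgen, 2017, Theorem 1.24]. Given a finite measure $\mu$ on $\Omega$ and a finite-dimensional space $W$ of real integrable functions, some positive combination of at most $\dim W$ point masses in $\Omega$ has the same integrals as $\mu$ on $W$.

### 2.3 Related work

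The closest upper bound is that of Calandriello et al. [2022], who obtain regret $\tilde O(\gamma_T\sqrt T)$ with $\tilde O(\gamma_T)$ switches. For our kernel, the maximum information gain is $\gamma_T\asymp(\log T)^{D+1}/(\log\log T)^D$ [Janz et al., 2026]. Li and Scarlett [2022] use $O(\log\log T)$ batches, but a batch may contain many switches. Pricopie et al. [2024] study BO with a setup cost on some of the variables.

Regret lower bounds for this kernel [Scarlett et al., 2017; Iwazaki, 2026] do not count switches. Dorn et al. [2026] give a Matérn lower bound with a single switching price. Dekel et al. [2014] prove that switching costs force regret $T^{2/3}$, up to logarithms, against adversarial losses. Our objective is fixed, and the exponent arises from the price of uninformed exploration, as in partial monitoring. We know of no earlier matching bounds for individual modules with this kernel.

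Several of our tools have precedents. The elimination schedule follows Cesa-Bianchi et al. [2013]. Lemma 5 adapts the finite-armed switching lower bounds of Simchi-Levi and Xu [2019] and Dong et al. [2020]. Bos and Vianello [2019] use cubature nodes as polynomial meshes. The dimension count in Lemma 1 borrows the integration-by-parts reduction used for Feynman integrals [Chetyrkin and Tkachov, 1981; Lee and Pomeransky, 2013].

## 3 Lazy Cubature Elimination

### 3.1 Problem Setup

There are $N$ modules, and module $m$ has $D_m\ge1$ variables. Put $d_m=D_1+\dots+D_m$, so that $d_N=D$. Write $x_{\le d}=(x_1,\dots,x_d)$ for a *prefix* of $x$, and $Z_{\le d}$ for the set of prefixes of points of $Z$. The number of runs of module $m$ is
$$S_m=1+\sum_{t=2}^T\mathbf 1\{x^t_{\le d_m}\ne x^{t-1}_{\le d_m}\}.$$
With module costs $c_m\ge0$, and with the first round charged, the movement regret of Lin et al. is
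$$R^+=R(T)+\lambda\sum_{m<N}c_mS_m .$$

Let $\Lambda(u)$ be the least integer $n\ge1$ with $n^n\ge u$. Then $\Lambda(u)=1$ for $u\le1$, $\Lambda(uv)\le\Lambda(u)+\Lambda(v)$, and $\Lambda(u)\sim\log u/\log\log u$. For a regret budget $B\in(\sqrt T,T]$, define
$$J=\log_2\frac{2\log T}{\log(B^2/T)}\ge1,\qquad 
\Phi_m(T,B)=\Lambda\!\left(\frac TB\right)^{d_m}\Lambda\!\left(\frac{T^2}{B^3}\right)^{D-d_m}J .$$

### 3.2 Algorithm

Put $\ell_0=(\log T)^{3D+3}$ and $n(\delta)=C_1\Lambda(5/\delta)$. The constants $C_1,C_2\ge1$ are fixed in Lemmas 6 and 8.

**Step 1) Fitting Phase.** The subroutine $\mathrm{Fit}(Z,\epsilon,\theta)$ uses the degree $n=n(\epsilon/\theta)$ and the tolerance $\eta=\epsilon/(5\theta(n+1)^D)$. It visits $Z$ in lexicographic order and samples each point $\lceil2\sigma^2\eta^{-2}\log(2T^2)\rceil$ times in a row. It returns a member of $\mathcal P_n$ minimizing the largest deviation from the sample means on $Z$. A call runs module $m$ at most $|Z_{\le d_m}|$ times.

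**Step 2) Optimization Phase.** Each fit restricts the region covered by the next, and the learner commits after the last fit. In Algorithm 1, each mesh is built for the degree used by its call to Fit. Execution stops at round $T$.

> **Algorithm 1: Lazy Cubature Elimination.** Input: $T,B$.
>
> **If $B\ge T^{5/8}$:**
> 1. Set $\Delta=\min\{1,(B^3/(\ell_0T^2))^2\}$.
> 2. If $\Delta=1$, set $P=0$ and $k=0$. Otherwise set $k=n(\Delta)$ and $P=\mathrm{Fit}(Z,\Delta,1)$, with $Z$ a Fekete mesh of $\mathcal X$.
> 3. Set $\hat p=\mathrm{Fit}(Z,B/(4T),C_2\Delta^{-1/4})$, with $Z$ the lazy mesh of Section 3.3.
> 4. Commit to a minimizer of $\hat p$ on $\mathcal A=\{x\in\mathcal X:P(x)\le\min_{\mathcal X} P+2\Delta\}$.
>
> **If $B<T^{5/8}$:**
> 1. Set $\mathcal A_0=\mathcal X$, $q=\lceil J\rceil$ and $\epsilon_i=(B/\ell_0)^{2^{-i}-1}$.
> 2. For $i=1,\dots,q$, set $\hat p_i=\mathrm{Fit}(Z,\epsilon_i,1)$, with $Z$ a Fekete mesh of $\mathcal A_{i-1}$. Then set $\mathcal A_i=\{x\in\mathcal A_{i-1}:\hat p_i(x)\le\min_{\mathcal A_{i-1}}\hat p_i+2\epsilon_i\}$.
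> 3. Commit to a minimizer of $\hat p_q$ on $\mathcal A_{q-1}$.

### 3.3 Construction of the lazy mesh

A Fekete mesh may use a different prefix at every point. The following lemma reduces the number of prefixes whenever the region has a description of low degree. Write $U_+=\max(U,0)$.

**Lemma 1. Cubature with Few Prefixes.** *Let $U$ have degree $\kappa\ge1$ and highest homogeneous part $-\vartheta\sum_ix_i^\kappa$, where $\vartheta\ne0$. Fix $n$. For all but finitely many $s\in(1,2)$, there are a finite set $Z\subset\mathcal X\cap\{U>0\}$ and weights $a_z>0$ such that*
$$\int_{\mathcal X}p\,U_+^s\,dx=\sum_{z\in Z}a_zp(z)\qquad\text{for all }p\in\mathcal P_n,$$
*and $|Z_{\le d}|\le(n+1)^d(\kappa+1)^{D-d}$ for every $1\le d\le D$.*

The *lazy mesh* of degree $n$ is the node set given by Lemma 1, with exactness degree $4Dn$ and
$$U=1-\frac{P-\min_{\mathcal X}P}{10\Delta}-\frac1{4D}\sum_{i=1}^Dx_i^{k+1}.\tag{1}$$

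## 4 Algorithmic Analysis

We use the function class of Lin et al. Their Lipschitz condition holds automatically for this kernel.

**Assumption 1.** *The objective lies in $\mathcal F=\{f\in\mathcal H:\ f\ge0,\ \|f\|_{\mathcal H}\le1\}$. In particular, $0\le f\le1$.*

**Definition 1. Run Complexity.** *An algorithm meets the budget $B$ if $\mathbb E_f R(T)\le B$ for all $f\in\mathcal F$. Let $S_m^*(T,B)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E_fS_m$ over all randomized algorithms that meet $B$.*

Fix a sufficiently large $A=A(D,w,\sigma)\ge3D+4$, and put $\ell=(\log T)^A$. Call $B$ *admissible* if
$$B\in[\ell\sqrt T,\ T^{2/3}/\ell]\ \cup\ [\ell T^{2/3},\ T].$$

### 4.1 Optimization Accuracy

**Lemma 2. Regret Bound.** *Algorithm 1 meets every admissible budget $B$.*

### 4.2 Analysis of Cost Efficiency

**Lemma 3. Number of Runs.** *For admissible $B$, Algorithm 1 satisfies $S_m\le C\Phi_m(T,B)$ for every $m$ and on every sample path.*

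Two constructions show that this is optimal. The first forces the learner to try many upstream settings. The second forces it to return to each of many wells repeatedly.

**Lemma 4. Distinct Upstream Settings.** *Suppose that an algorithm meets an admissible budget $B$. For every $m$, there is an $f\in\mathcal F$ on which the expected number of distinct prefixes $x^t_{\le d_m}$ is at least*
$$c\,\Lambda(T/B)^{d_m}\Lambda(T^2/B^3)^{D-d_m}.$$

**Remark 1.** Since Lemma 4 counts distinct prefixes, it applies even if every module output is stored forever.

**Lemma 5. Repeated Visits.** *Suppose that an algorithm meets an admissible budget $B$ with $J\ge10$. For every $m$, there is an $f\in\mathcal F$ with $\mathbb E_fS_m\ge c\,\Lambda(T)^DJ$.*

Together, these lemmas give the main result.

**Theorem 1. Trade-off between Regret and Runs.** *Uniformly over admissible $B$ and $1\le m\le N$,*
$$S_m^*(T,B)\ \asymp\ \Lambda\!\left(\frac TB\right)^{d_m}\Lambda\!\left(\frac{T^2}{B^3}\right)^{D-d_m}\log_2\frac{2\log T}{\log(B^2/T)} .$$
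*Algorithm 1 attains these bounds for all modules simultaneously.*

**Remark 2.** At $B=\ell\sqrt T$, the optimal number of switches is of order $(\log T)^D/(\log\log T)^{D-1}$. This is smaller than $\gamma_T$ by a factor of order $\log T/\log\log T$, so the theorem also sharpens the switch count for a single module.

**Corollary 1. Minimax Movement Regret.** *Let $N\ge2$, $\bar c=\lambda\max_{m<N}c_m$ and $\ell'=\ell(\log T)^{D+1}$. If $\bar c\in[\ell'\sqrt T,T^{2/3}/\ell']\cup[\ell'T^{2/3},T/\ell']$, then*
$$\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E_fR^+\ \asymp\ \lambda\sum_{m<N}c_m\Phi_m(T,\bar c).$$

## 5 Example

The neuroimaging pipeline of Lin et al. has modules with $2$, $2$ and $3$ variables. For a continuous pipeline of this shape, Theorem 1 gives the following asymptotic orders for the number of runs, where $L=\log T/\log\log T$.

| Regret budget | Module 1 | Module 2 | Module 3 |
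|---|---|---|---|
| $T^\beta$, $2/3<\beta<1$ | $L^2$ | $L^4$ | $L^7$ |
| $\ell T^{2/3}$ | $L^2$ | $L^4$ | $L^7$ |
| $T^\beta$, $1/2<\beta<2/3$ | $L^7$ | $L^7$ | $L^7$ |
| $\ell\sqrt T$ | $L^7\log\log T$ | $L^7\log\log T$ | $L^7\log\log T$ |

The theorem also gives the dependence on $\beta$. In the third row, module $m$ carries the factor $(2-3\beta)^{7-d_m}\log_2\frac2{2\beta-1}$.

## 6 Discussion

At regret $\tilde O(T^{2/3})$, the $\tilde O(T^{2/3})$ runs allowed by Lin et al. can be reduced to $\Theta(L^{d_m})$ and no further. The regret exponent can also be reduced, but modularity then saves only a constant factor in the worst case.

Some questions remain. In the excluded window $T^{2/3}/\ell<B<\ell T^{2/3}$, monotonicity determines $S_m^*$ only up to a factor $O((\log\log T)^{D-d_m})$. We do not treat budgets below $\ell\sqrt T$. Our constants depend on the dimension, and we make no claim about the time needed to compute the meshes.

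# Supplementary Materials

## A Technical Preliminaries and Proofs

### A.1 Polynomials and the kernel

We first collect standard facts about the Gaussian kernel. Put $E(x)=e^{-\|x\|_2^2/w^2}$ and $E_0=e^{-D/w^2}$, so that $E_0\le E\le1$ on $\mathcal X$. Supremum norms of functions are taken over $\mathcal X$.

**Lemma 6.**

*(a) For a suitable integer $C_1$, every $f\in\mathcal F$ is uniformly within $\delta/(5(n+1)^D)$ of a member of $\mathcal P_n$, where $n=n(\delta)$. Also, $f$ is $\sqrt2/w$-Lipschitz.*

*(b) If $p\in\mathcal P_n$ and $n\ge1$, then $\|Ep\|_{\mathcal H}\le(Cn)^n\|p\|_\infty$.*

*(c) For each $j\ge1$, there is a function $b_j$ with $\|b_j\|_{\mathcal H}\le j^{D/2}$ and $1-C2^{-j}\le b_j\le1$.*

*Proof.* (a) Differentiating the reproducing identity $n$ times along a unit vector $v$ gives $|\partial_v^nf|\le w^{-n}\sqrt{(2n)!/n!}$. The case $n=1$ is the Lipschitz bound. The Taylor polynomial of degree $n-1$ at the origin therefore has error at most $(4eD/(w^2n))^{n/2}$. Take $C_1\ge\max\{2,4^{D+1}eD/w^2\}$. The error is then at most $2^{-Dn}\Lambda(5/\delta)^{-n/2}\le\delta/(5(n+1)^D)$.

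(b) Expanding $k_0(x,x')=E(x)E(x')e^{2\langle x,x'\rangle/w^2}$ gives
$$\Big\|E\sum_\alpha a_\alpha x^\alpha\Big\|_{\mathcal H}^2\le\sum_\alpha a_\alpha^2\,\alpha!\,(w^2/2)^{|\alpha|}.\tag{2}$$
The tensor Chebyshev expansion of $p$ has at most $(n+1)^D$ terms, with coefficients bounded by $2^D\|p\|_\infty$. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence $\sum|a_\alpha|\le C^n\|p\|_\infty$. Apply (2) with $\alpha!\le n^n$.

(c) Take $b_j(x)=E(x)\prod_{i=1}^D\sum_{l<j}(x_i/w)^{2l}/l!$. By (2), its squared norm is at most $(\sum_{l<j}\binom{2l}l4^{-l})^D\le j^D$. Also, $0\le1-b_j\le D\,\mathbb P(\mathrm{Poisson}(w^{-2})\ge j)\le C2^{-j}$. ∎

### A.2 Proofs of the upper bounds

**Proof of Lemma 1.** For $0\le d\le D$ and $p\in\mathcal P_n$, define
$$\mathcal I_dp(x_{\le d})=\int_{[-1,1]^{D-d}}p(x)U_+(x)^s\,dx_{d+1}\cdots dx_D .$$
We first bound the rank of $\mathcal I_d$. Call a monomial $x^\alpha\in\mathcal P_n$ *reducible* if $\alpha_j\ge\kappa+1$ for some $j>d$. For each reducible monomial, choose such a $j$ and set
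$$v_\alpha=x^\alpha x_j^{-\kappa-1}(1-x_j^2),\qquad r_\alpha=U\partial_jv_\alpha+(s+1)v_\alpha\partial_jU\in\mathcal P_n .$$
Then $r_\alpha U_+^s=\partial_j(v_\alpha U_+^{s+1})$, and $v_\alpha$ vanishes at $x_j=\pm1$. Thus $\mathcal I_dr_\alpha=0$.

The polynomial $v_\alpha\partial_jU$ equals $\vartheta\kappa x^\alpha$ plus terms of lower total degree. These polynomials are therefore linearly independent. It follows that some maximal minor of the coefficient matrix of the $r_\alpha$ is a nonzero polynomial in $s$. So the $r_\alpha$ are independent for all but finitely many $s$.

Exclude the exceptional values for every $d$. The rank of $\mathcal I_d$ is then at most the number of irreducible monomials:
$$\dim \mathcal I_d(\mathcal P_n)\le(n+1)^d(\kappa+1)^{D-d}.\tag{3}$$

We now construct positive measures $\mu_d$ with finite supports $Y_d\subset[-1,1]^d$ such that $\int \mathcal I_dp\,d\mu_d=\mathcal I_0p$ for all $p\in\mathcal P_n$. Start with the unit mass $\mu_0$. Given $\mu_d$, Fubini's theorem shows that $\mu_d\otimes\mathrm{Leb}$ satisfies the identity for $d+1$. Apply Richter's theorem on $Y_d\times[-1,1]$ to obtain $\mu_{d+1}$. Then $Y_{d+1}\subset Y_d\times[-1,1]$, and $|Y_{d+1}|\le\dim\mathcal I_{d+1}(\mathcal P_n)$.

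Finally, let $Z=Y_D\cap\{U>0\}$ and $a_z=\mu_D(\{z\})U(z)^s$. Since $Z_{\le d}\subset Y_d$, the bound (3) completes the proof. ∎

Call a fit *successful* if every sample mean is within $\eta$ of the corresponding value of $f$.

**Lemma 7.** *If $Z$ is an $(n(\epsilon/\theta),\theta)$-mesh for $\mathcal A$, then a successful $\mathrm{Fit}(Z,\epsilon,\theta)$ returns $\hat p$ with $\max_{\mathcal A}|\hat p-f|\le\epsilon$.*

*Proof.* Lemma 6(a) gives $p\in\mathcal P_n$ with $\|p-f\|_\infty\le\eta$. Both $p$ and $\hat p$ are within $2\eta$ of the sample means, so $\max_Z|\hat p-p|\le4\eta$. Hence $\max_{\mathcal A}|\hat p-f|\le4\theta(n+1)^D\eta+\eta\le\epsilon$. ∎

**Lemma 8.** *Let $P\in\mathcal P_k$ satisfy $\|P-f\|_\infty\le\Delta\le1$, and put $\mathcal A=\{P\le\min P+2\Delta\}$. The lazy mesh $Z$ of degree $n$ is an $(n,C_2\Delta^{-1/4})$-mesh for $\mathcal A$, and $f-f^*\le15\Delta$ on $Z$.*

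*Proof.* By (1), $U>0$ implies $P-\min P<12.5\Delta$. This gives the second claim.

Fix $x\in\mathcal A$. There is a cube $\mathcal Q\subset\mathcal X$ of side $c\Delta$, containing $x$, on which $f$ varies by at most $\Delta$. On this cube $P\le\min P+5\Delta$, so $U\ge1/4$ and $U_+^s\ge1/16$. On all of $\mathcal X$ we have $U_+^s\le2$.

For $p\in\mathcal P_n$, expand $p^{2D}$ in Legendre polynomials on $\mathcal Q$ and apply Cauchy–Schwarz. Together with Lemma 1, this gives
$$p(x)^{4D}\le\frac{(2Dn+1)^{2D}}{\mathrm{vol}(\mathcal Q)}\int_{\mathcal Q}p^{4D}\le C(n+1)^{2D}\Delta^{-D}\sum_{z\in Z}a_zp(z)^{4D}.$$
Since $\sum_za_z=\int U_+^s\le2^{D+1}$, taking $4D$th roots proves the first claim. ∎

**Proof of Lemma 2.** All degrees used are $O(\Lambda(T))$, and there are $O(\log\log T)$ fits. Each sample mean misses its tolerance with conditional probability at most $T^{-2}$. Thus all fits succeed with probability at least $1-1/T$, and failure adds at most one to the expected regret.

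Assume that all fits succeed. A call to $\mathrm{Fit}(Z,\epsilon,\theta)$ lasts at most
$$C(\log T)^{3D+1}\theta^2\epsilon^{-2}\le\frac{\ell_0\theta^2}{\epsilon^2\log T}\tag{4}$$
rounds.

Suppose $B\ge T^{5/8}$. The first fit, if made, has regret at most $\ell_0\Delta^{-2}=\ell_0^5(T^2/B^3)^4\le\ell_0^5\sqrt T=o(B)$. Whether or not it is made, $\|P-f\|_\infty\le\Delta$, so $\mathcal A$ contains every minimizer of $f$. By Lemma 8 and (4), the second fit has regret at most
$$\frac{C\ell_0\Delta^{1/2}T^2}{B^2\log T}\le\frac{CB}{\log T}.$$
By Lemma 7, committing adds at most $B/2$.

Suppose $B<T^{5/8}$. By Lemma 7 and induction, $\mathcal A_i$ contains every minimizer of $f$, and $f-f^*\le4\epsilon_i$ on $\mathcal A_i$. Since $\epsilon_{i-1}/\epsilon_i^2=B/\ell_0$, each fit has regret at most $4B/\log T$, for a total of $o(B)$. The identity $T^{2^{-J}}=B/\sqrt T$ gives $\epsilon_q\le\ell_0/\sqrt T$. Committing therefore adds at most $2\ell_0\sqrt T=o(B)$. ∎

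**Proof of Lemma 3.** Note that $T^2/B^3\le T/B$.

If $B\ge\ell T^{2/3}$, then $\Delta=1$, $k=0$, and the only fit has degree $O(\Lambda(T/B))$. Lemma 1 gives the claim.

If $T^{5/8}\le B\le T^{2/3}/\ell$, then $1/\Delta\le(T^2/B^3)^4$. Hence $k=O(\Lambda(T^2/B^3))$, and the second fit has degree $n=O(\Lambda(T/B))$. By Lemma 1,
$$S_m\le(k+1)^D+(4Dn+1)^{d_m}(k+2)^{D-d_m}+1\le C\Phi_m .$$

If $B<T^{5/8}$, then $S_m\le C\Lambda(T)^DJ$. This is $O(\Phi_m)$ because $T^2/B^3\ge T^{1/8}$. ∎

### A.3 Tilted valleys

Let $\chi_k(\cos\psi)=\cos k\psi$ be the $k$th Chebyshev polynomial, and let $\mathcal R_k$ be its set of roots. We use three elementary facts.

- The roots are at least $1/(2k^2)$ from each other and from $\pm1$.
- On $[-1,1]$, we have $|\chi_k'|\le k^2$ and $\mathrm{dist}(t,\mathcal R_k)\le2|\chi_k(t)|$.
- The functions $\bar\chi_0=1$ and $\bar\chi_j=\sqrt2\chi_j$, for $1\le j<k$, are orthonormal for the uniform distribution on $\mathcal R_k$.

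Fix $d=d_m$ and $k\ge1$. Put $r=D-d$, $\rho=1/(16k^2)$ and $\tau=\sum_{j=1}^r\rho^j\le2\rho$. Define the linear map
$$\Psi(x)=\Big((1-\tau)x_1+\sum_{j=1}^r\rho^jx_{d+j},\ x_2,\dots,x_D\Big).$$
In the maximum norm, $\Psi$ has operator norm at most $1$, and $\Psi^{-1}$ has operator norm at most $2$. If $v\in\mathcal X$ and $v_1\in\mathcal R_k$, then $\Psi^{-1}v\in\mathcal X$, because $2\tau\le1/(2k^2)$.

Let $I$ be either $\{1,\dots,D\}$ or, when $r\ge1$, the $r$-element set $I_0=\{1\}\cup\{d+1,\dots,D-1\}$. Define
$$Q(x)=\sum_{i\in I}\chi_k(\Psi_i(x))^2,\qquad V=\{x\in\mathcal X:Q(x)=0\}.$$
Then $Q\in\mathcal P_{2k}$ and $0\le Q\le D$ on $\mathcal X$. The next lemma says that, near $V$, the prefix almost determines the whole point.

**Lemma 9.** *There is a measurable map $\pi:\mathcal X\to V$, depending only on $x_{\le d}$, such that*
$$\|x-\pi(x)\|_\infty\le Ck^{2D}\sqrt{Q(x)}.$$

*Proof.* We first show that
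$$\|z-z'\|_\infty\le\rho^{-r}\|z_{\le d}-z'_{\le d}\|_\infty\qquad(z,z'\in V).\tag{5}$$
This is trivial if $r=0$. Otherwise, put $a_0=\Psi_1(z)-\Psi_1(z')$ and $a_j=z'_{d+j}-z_{d+j}$ for $1\le j\le r$. Then
$$(1-\tau)(z_1-z_1')=\sum_{j=0}^r\rho^ja_j .$$
Every $|a_j|$ is at most $2$. For $j<r$, $a_j$ is a difference of roots, so it is either zero or at least $8\rho$ in absolute value. If the first nonzero $a_j$ has $j<r$, the sum has absolute value at least $\rho^j(8\rho-4\rho)\ge4\rho^r$, and (5) follows. Otherwise only $a_r$ can be nonzero, and $|a_r|\le\rho^{-r}|z_1-z'_1|$, which again gives (5).

Among the points of $V$ whose prefix is nearest to $x_{\le d}$, let $\pi(x)$ be the lexicographically first. Round the coordinates of $\Psi(x)$ indexed by $I$ to the nearest roots and apply $\Psi^{-1}$. This gives $z\in V$ with $\zeta:=\|x-z\|_\infty\le4\sqrt{Q(x)}$. The prefixes of $z$ and $\pi(x)$ are both within $\zeta$ of $x_{\le d}$. By (5), $\|x-\pi(x)\|_\infty\le(1+2\rho^{-r})\zeta$. ∎

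For $n\ge k$, put $n_i=k$ for $i\in I$ and $n_i=n$ otherwise. Define
$$G=\Psi^{-1}\Big(\prod_i\mathcal R_{n_i}\Big),\qquad M=\prod_in_i,\qquad\phi_\alpha(x)=\prod_i\bar\chi_{\alpha_i}(\Psi_i(x))\quad(0\le\alpha_i<n_i).\tag{6}$$
Then $G\subset V$, and the $M$ functions $\phi_\alpha$ are orthonormal for the uniform distribution on $G$. Each lies in $\mathcal P_{Dn}$, is bounded by $2^{D/2}$, and is $Cn^2$-Lipschitz on $\mathcal X$.

Finally, put $\Lambda_0(u)=\lfloor\Lambda(u)/(60D+1)\rfloor$. If $j=\Lambda_0(u)\ge1$, then $60Dj<\Lambda(u)$, and so
$$j^{60Dj}\le u.\tag{7}$$

### A.4 Proofs of the lower bounds

**Proof of Lemma 4.** Let $S$ be the number of distinct prefixes queried. Put
$$n=\Lambda_0(T/B),\qquad k=\Lambda_0(T^2/B^3)\le n,\qquad h=(B^3/T^2)^{1/2}.$$
Since $S\ge1$, we may assume that $n$ exceeds any fixed constant. There are two cases.

- *Flat case:* $B\ge\ell T^{2/3}$ or $d=D$. Set $Q\equiv0$ and $\pi(x)=(x_{\le d},0)$. Use (6) with $\Psi$ the identity, $n_i=n$ for $i\le d$, and $n_i=1$ for $i>d$. Then $M=n^d$.
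- *Valley case:* $B\le T^{2/3}/\ell$ and $d<D$. Here $k\to\infty$ as $T\to\infty$. Use Section A.3 with $I=I_0$. Then $M=n^dk^{D-d}$.

It suffices to find $f\in\mathcal F$ with $\mathbb E_fS\ge M/4$. The constants $C$ below do not depend on $A$.

*Step 1: a random polynomial.* Let $\xi\sim\mathcal N(0,\mathrm{Id}_M)$ and $g=M^{-1/2}\sum_\alpha\xi_\alpha\phi_\alpha$. Then $\operatorname{Var}g(x)\le2^D$ and $\|g\|_\infty\le C\|\xi\|_2$, and $g$ is $Cn^2\|\xi\|_2$-Lipschitz. The Gaussian maximal inequality on a grid of spacing $n^{-D-2}$ gives
$$H:=4\,\mathbb E\|g\|_\infty\le C\sqrt{\log n}.$$
Put $H'=(H+3)/E_0$ and $p_0=\mathbb P(\mathcal N(0,1)\ge\sqrt2(H+H'))$. Then $p_0\ge n^{-C}$.

The event $\mathcal C=\{\|\xi\|_2\le n^D\}$ fails with probability at most $2n^De^{-n^D/2}\le p_0/32$. Put $K=n^{3D+3}$. On $\mathcal C$,
$$\|g\|_\infty\le K/2,\qquad|g(x)-g(\pi(x))|\le K\sqrt{Q(x)}.\tag{8}$$
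The second inequality follows from Lemma 9 in the valley case, and from $g=g\circ\pi$ in the flat case.

*Step 2: the objective and a surrogate.* Put $\epsilon=32B/(p_0T)$ and
$$f_\xi=E\,(hQ+\epsilon g)+\epsilon Kb_n,\qquad\tilde f_\xi=E\,(hQ+\epsilon\,g\circ\pi)+\epsilon Kb_n .$$
By Lemma 6(c), $K-1\le Kb_n\le K$. On $\mathcal C$, we therefore have
$$f_\xi\ge hE_0Q\ge0,\qquad f_\xi^*\le2\epsilon K.\tag{9}$$
By (7), $\epsilon K\le n^{C-60Dn}$, and in the valley case $h\le k^{-30Dk}$. Lemma 6(b,c) now bounds the norm of each of $hEQ$, $\epsilon Eg$ and $\epsilon Kb_n$ by $1/3$. Thus $f_\xi\in\mathcal F$ on $\mathcal C$.

Let $\tilde{\mathbb P}$ be the joint law of $\xi$ and the history when the algorithm runs on $\tilde f_\xi$. Let $\mathbb P$ be the joint law when it runs on $f_\xi$ for $\xi\in\mathcal C$, and on $\tilde f_\xi$ otherwise.

*Step 3: low regret makes the two laws close.* In the flat case they are equal. In the valley case, fix $\xi\in\mathcal C$. By (9) and the regret guarantee,
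$$\mathbb E_{f_\xi}\sum_tQ(x^t)\le\frac{B+2\epsilon KT}{hE_0}\le\frac{3\epsilon KT}{hE_0}.$$
By (8), the chain rule for relative entropy, and the identity $\epsilon^3T=(32/p_0)^3h^2$,
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le\frac{\epsilon^2K^2}{2\sigma^2}\cdot\frac{3\epsilon KT}{hE_0}\le n^Ch\le(\log T)^{C-3A/2}.$$
For large enough $A$, Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le p_0/32.\tag{10}$$

*Step 4: missing a deep point is costly.* Define
$$\mathcal E=\Big\{\max_{t\le T}|g(\pi(x^t))|\le H\ \text{ and }\ \min_Gg\le-H'\Big\}.$$
We have $hQ-\epsilon K\sqrt Q\ge-\epsilon$ everywhere. This is trivial in the flat case. In the valley case, the left side is at least $-\epsilon^2K^2/(4h)$, and $\epsilon K^2/h\le n^CB^{-1/2}\le1$.

On $\mathcal E\cap\mathcal C$, inequality (8) therefore gives $f_\xi(x^t)\ge\epsilon(K-H-2)$ for every $t$. On the same event, $f_\xi^*\le\epsilon(K-E_0H')=\epsilon(K-H-3)$, so $R(T)\ge\epsilon T$. Hence $\mathbb P(\mathcal E\cap\mathcal C)\le B/(\epsilon T)=p_0/32$. By (10),
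$$\tilde{\mathbb P}(\mathcal E)\le3p_0/32.\tag{11}$$

*Step 5: few prefixes leave a deep point undiscovered.* A run on $\tilde f_\xi$ can be simulated from independent randomness and one exact evaluation $g(\pi(x))$ for each distinct prefix. Stop the simulation if it asks for more than $M/2$ evaluations. Let $\mathcal G$ be the $\sigma$-field generated by its randomness and the evaluations it has received. The event $\{S\le M/2\}$ belongs to $\mathcal G$.

Each evaluation is a linear functional of $\xi$, chosen using only earlier evaluations and independent randomness. Conditioning on them in turn shows that, given $\mathcal G$, the vector $\xi$ is Gaussian. Its conditional covariance is an orthogonal projection $\Pi$ of rank at least $M/2$. By orthonormality,
$$\frac1M\sum_{z\in G}\operatorname{Var}(g(z)\mid\mathcal G)=\frac{\operatorname{tr}\Pi}M\ge\frac12 .$$
So some $\mathcal G$-measurable point $z^\circ\in G$ has conditional variance at least $1/2$.

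Let $\bar g=\mathbb E[g\mid\mathcal G]$, which agrees with $g$ at every evaluated point. Jensen's and Markov's inequalities give $\tilde{\mathbb P}(\|\bar g\|_\infty>H)\le1/4$. Whenever $\|\bar g\|_\infty\le H$, the conditional probability that $g(z^\circ)\le-H'$ is at least $p_0$. Therefore
$$\tilde{\mathbb P}(\mathcal E)\ge p_0\big(\tilde{\mathbb P}(S\le M/2)-1/4\big).$$
By (11), $\tilde{\mathbb P}(S\le M/2)\le11/32$. By (10) and the bound on the failure of $\mathcal C$, we obtain $\mathbb P(\{S>M/2\}\cap\mathcal C)\ge1/2$. Hence some $\xi\in\mathcal C$ has $\mathbb E_{f_\xi}S\ge M/4$. ∎

**Proof of Lemma 5.** Since $J\ge10$, we have $B\le T^{0.51}$.

*Step 1: wells of almost equal depth.* Use Section A.3 with $I=\{1,\dots,D\}$ and $n=k=\Lambda_0(T)$. Then $V=G$ consists of $M=k^D$ points. Put $h=T^{-1/20}$, $K=k^{3D+3}$ and $j=\lceil2\log_2T\rceil$, so that $1-1/T\le b_j\le1$. For $v\in V$, let
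$$L_v(x)=\frac1M\sum_\alpha\phi_\alpha(v)\phi_\alpha(x).$$
The square matrix $(\phi_\alpha(v)/\sqrt M)$ is orthogonal. Thus $L_v(v)=1$, and $L_v$ vanishes on the rest of $V$. Also $|L_v|\le2^D$, and $L_v$ is $Ck^2$-Lipschitz. By Lemma 9,
$$|L_v(x)|\le K\sqrt{Q(x)}\qquad\text{whenever }\pi(x)\ne v.\tag{12}$$
Define
$$f_0=hEQ+hb_j,\qquad f_{v,\delta}=f_0-\delta EL_v\quad(0<\delta\le\sigma T^{-1/3}).$$
These functions are nonnegative because $\delta=o(h)$. Their norms are $o(1)$ by Lemma 6 and (7), so they lie in $\mathcal F$. Since $f_0-f_0^*\ge hE_0Q-1/T$,
$$K^2\,\mathbb E_{f_0}\sum_tQ(x^t)\le\frac{K^2(B+1)}{hE_0}\le T^{2/3}.\tag{13}$$

*Step 2: time windows.* Put $\hat B=B^2/\sqrt T\ge\ell B$. Define $t_0=T^{2/3}$ and $t_{i+1}=\hat B\sqrt{t_i}$, and let $q=\lfloor J\rfloor-4\ge J/2$. Then
$$\log(\hat B^2/t_q)=2^{-q}\log(\hat B^2/t_0)\ge\tfrac13\,2^{-q}\log T\ge\tfrac83\log(B^2/T)\ge\log(\hat B^2/T).$$
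Thus $t_q\le T$. For $0\le i<q$, we have $t_{i+1}/t_i\ge\ell^2$. The set $W_i$ of integers in $(t_i,t_{i+1}]$ therefore has at least $t_{i+1}/2$ elements.

*Step 3: each well is likely to be visited in each window.* Fix $i<q$ and $v\in V$. Let $F$ be the event that $\pi(x^t)\ne v$ for all $t\in W_i$. We claim that $\mathbb P_{f_0}(F)\le1/2$.

Take $\delta=2^{-D-2}\sigma/\sqrt{t_i}$. Stop the history when the algorithm first chooses a query in $W_i$ with $\pi(x^t)=v$, before that query is answered. If there is no such query, stop at the end of $W_i$. The stopped history determines $F$. By (12) and (13), the relative entropy of its law under $f_0$ with respect to its law under $f_{v,\delta}$ is at most
$$\frac{\delta^2}{2\sigma^2}\big(4^Dt_i+T^{2/3}\big)\le\frac18 .$$
If the claim fails, Pinsker's inequality gives $\mathbb P_{f_{v,\delta}}(F)\ge1/4$.

Whenever $\pi(x)\ne v$, inequality (12) gives $f_{v,\delta}(x)\ge h-1/T-\delta^2K^2/(4h)$. In contrast, $f_{v,\delta}(v)\le h-\delta E_0$. Since $\delta K^2/h=o(1)$ and $1/T=o(\delta)$, every such $x$ has regret at least $\delta E_0/2$. Therefore
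$$\mathbb E_{f_{v,\delta}}R(T)\ge\frac14\cdot\frac{t_{i+1}}2\cdot\frac{\delta E_0}2=c\hat B>B .$$
This contradiction proves the claim.

Under $f_0$, the sequence $\pi(x^t)$ thus takes at least $M/2$ distinct values in each window, in expectation. Every change of this value requires a change of prefix. Hence $\mathbb E_{f_0}S_m\ge q(M/2-1)\ge c\Lambda(T)^DJ$. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** Lemmas 2 and 3 give the upper bound. Lemma 4 gives the lower bound when $J<10$. Lemma 5 gives it when $J\ge10$, because $\Phi_m\le\Lambda(T)^DJ$. ∎

**Proof of Corollary 1.** Put $\Sigma=\lambda\sum_{m<N}c_m\Phi_m(T,\bar c)$, and note that $\Sigma\ge\bar c$. Algorithm 1 with $B=\bar c$ has $\mathbb E_fR^+\le C\Sigma$.

For the lower bound, put $B'=\bar c(\log T)^{D+1}$. This budget is admissible, and $B'\ge\Sigma$. An algorithm that does not meet $B'$ therefore has worst-case movement regret at least $\Sigma$.

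Consider an algorithm that meets $B'$. The assumed range of $\bar c$ gives
$$T/B'\ge(T/\bar c)^{1/2},\qquad B'^2/T\le(\bar c^2/T)^2 .$$
When $\bar c<T^{2/3}$, it also gives $T^2/B'^3\ge(T^2/\bar c^3)^{1/2}$. Hence $\Phi_m(T,B')\ge c\,\Phi_m(T,\bar c)$ for every $m$. Apply Theorem 1 at budget $B'$ to the module that contributes most to $\Sigma$. Since $N\le D$, the worst-case movement regret is at least $c\Sigma$. ∎
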